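# Decentralized Online Switching Control as Learning in Games with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online switching control when several supervisors, each with a finite pool of controllers and a private cost, act on one known nonlinear plant. The disturbances and the locally Lipschitz costs are fixed in advance, but the supervisors react to one another. We show that Hedge with lazy sampling can then incur regret $\Omega(T^{2/3})$ at its usual learning rate, and $\Omega(T^{3/5})$ at every common constant learning rate. We propose a rule that uses the *unnormalized* exponential weights as switching rates.

Suppose that every joint selection is exponentially input-to-state and incrementally stable, that disturbance effects can be replayed, and that each supervisor knows the pools and observes past selections. If all supervisors follow the rule, the state is uniformly bounded and, with high probability, each has regret $\widetilde O(\sqrt{dT})$ against unilateral deviations, where $d$ is the total number of candidates. No messages are exchanged. The result rests on a theorem for arbitrary time-varying finite games, which also extends to internal regret.

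For two pools of size at most $N$, we prove a lower bound of order $\min\{N^{1/4}\sqrt T,T^{2/3}\}$ that holds even under central coordination. Thus the dependence on $T$ is optimal up to logarithms, and a polynomial dependence on the pool size is unavoidable.

## 1. Introduction

In adaptive switching control, a supervisor uses incoming data to decide which of finitely many controllers is placed in the loop (Hespanha et al., 2003). Recent work measures its performance by regret against the best of $N$ candidates over $T$ steps. Li et al. (2023) obtained $\widetilde O(N^{1/3}T^{2/3})$ regret from bandit feedback, up to a term for destabilizing candidates. Xu (2026) treated linear plants with convex costs by tracking counterfactual trajectories. For known nonlinear plants with full information, Nakamura, Ito and Ishii (2026) obtained $O(\sqrt{T\log N})$ by combining Hedge with lazy sampling, which keeps the current controller as long as possible.

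Lazy sampling requires the losses to be independent of the supervisor's random choices. This fails as soon as a second supervisor acts on the same plant, as is common in networked systems: one supervisor's selection changes the other's losses, and hence its later selections.

No single-supervisor guarantee can repair this, because a general adaptive opponent forces linear regret when switches are costly (see Altschuler and Talwar, 2018, and Example 1). Synchronized batching, in the manner of Arora et al. (2012), remains valid but gives regret of order $T^{2/3}$. We ask whether interacting supervisors can all retain square-root regret without communicating.

Several lines of work are close to this question.

- Regret bounds in multi-agent online control (Ghai et al., 2022; Barakat et al., 2025) use convexity and move continuous parameters in small steps. This is not possible with a finite pool.
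- Fast rates in games, such as those of Anagnostides et al. (2022), concern a fixed game, use expected losses as feedback, and do not charge for switching.
- Cesa-Bianchi et al. (2026) handle switching costs when loss estimates depend on the learner's trajectory, for one learner facing oblivious losses.
- The closest precedent is regret matching with inertia (Hart and Mas-Colell, 2000). It switches with probabilities proportional to average regrets. If all players of a fixed game use it, their empirical play approaches the set of correlated equilibria.

To our knowledge, square-root bounds on both regret and switches were not known for decentralized play in time-varying games.

We answer the question affirmatively. In any sequence of $S$ finite games fixed in advance, with $d$ actions in total, our rule keeps every player's realized regret and the total number of switches at $\widetilde O(\sqrt{dS})$ with high probability (Theorem 3). A player sees only its own losses against the realized actions of the others. This gives the control guarantee under the assumptions of Section 2 (Theorem 4), and a variant controls internal regret (Theorem 6). We also show that ordinary lazy sampling does not suffice (Proposition 2), and that no method retains the logarithmic dependence on the pool size (Theorem 7).

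The key idea is to design each supervisor so that, to first order, it preserves one fixed measure on its internal state *whatever loss vector it receives*. The product of these measures is then nearly preserved under any interaction. Our measure is doubly exponentially small at large regrets, so the supervisors are unlikely to get there.

The argument draws on product-form networks (Kelly, 1979), volume preservation in continuous-time game dynamics (Mertikopoulos et al., 2018), piecewise deterministic samplers (Bierkens et al., 2019), and the input-independent stationary law of Liu et al. (2022). No result from these works is needed in the proofs.

**Organization:** Section 2 states the problem. Section 3 reduces it to a game and presents the algorithm. Section 4 proves the regret guarantees, Section 5 proves the lower bound, and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb I[\cdot]$ for an indicator. Logarithms are natural, and $\widetilde O$ hides logarithmic factors. For a tuple $J=(J^1,\dots,J^m)$, the tuple $(a,J^{-k})$ has its $k$th entry replaced by $a$.

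## 2. Problem Formulation

Consider $m$ supervisors acting on the system
$$x_{t+1}=f(x_t,u_t,w_t),\qquad u_t=(u_t^1,\dots,u_t^m),\qquad t=0,\dots,T-1. \tag{1}$$
Supervisor $k$ has state-feedback controllers $\pi^k_a$, indexed by $a\in\mathcal P_k=\{1,\dots,N_k\}$ with $N_k\ge2$. Put $d=\sum_kN_k$. A *profile* $J\in\prod_k\mathcal P_k$ defines the joint controller $\pi_J=(\pi^1_{J^1},\dots,\pi^m_{J^m})$.

At time $t$, the supervisors simultaneously select the entries of a profile $I_t$. The input is $u_t=\pi_{I_t}(x_t)$, and supervisor $k$ pays $c_t^k(x_t,u_t)$.

The following assumptions are those of Nakamura et al. (2026), applied to the joint controllers. All constants are known.

**Assumption 1 (Exogenous data).** The sequences $\{w_t\}$ and $\{c^k_t\}$ are fixed before play begins, and $\|w_t\|\le W$.

**Assumption 2 (Cost functions).** For some $L_{c1}\ge0$ and $L_{c2}>0$, every $c=c_t^k$ satisfies
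$$|c(x,u)-c(x',u')|\le\big[L_{c1}\{\max(\|x\|,\|x'\|)+\max(\|u\|,\|u'\|)\}+L_{c2}\big](\|x-x'\|+\|u-u'\|).$$

**Assumption 3 (Joint controllers).** Each $\pi_J$ is $L_\pi$-Lipschitz, and $\|\pi_J(0)\|\le\bar\pi_0$ with $\bar\pi_0>0$. Any two trajectories under a fixed $\pi_J$ and the same admissible disturbances satisfy
$$\|x_t\|\le\kappa\rho^t\|x_0\|+\beta W,\qquad \|x_t-x_t'\|\le\kappa_\delta\rho_\delta^t\|x_0-x_0'\|,$$
where $\kappa,\kappa_\delta\ge1$ and $\rho,\rho_\delta\in(0,1)$.

**Assumption 4 (Replayability).** There are known maps $\psi$ and $F$ such that $F(\tilde x,\tilde u,\psi(x,u,f(x,u,w)))=f(\tilde x,\tilde u,w)$ for all arguments.

Each supervisor knows all pools and observes the state. After step $t$, it learns $I_t$ and its own cost function $c_t^k$. It never sees the costs, internal variables or random bits of the others.

Let $(x_t^{k,a},u_t^{k,a})$ be the trajectory of (1) from $x_0$ under the profiles $(a,I_t^{-k})$. Here the other supervisors keep their realized selections, and their feedback laws act on the altered state. The regret of supervisor $k$ is the random variable
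$$R_T^k=\sum_{t<T}c_t^k(x_t,u_t)-\min_{a\in\mathcal P_k}\sum_{t<T}c_t^k(x_t^{k,a},u_t^{k,a}). \tag{2}$$
For $m=1$, its expectation is the regret of Nakamura et al. (2026).

**Example 1 (Games with switching costs).** Let $m=2$, $x_{t+1}=u_t$ and $x_0=0$. Let $\pi_a^k$ be constant and equal to the $a$th standard basis vector. Given tables $\ell_t^k:\mathcal P_1\times\mathcal P_2\to[0,1]$, extend them to 1-Lipschitz functions of $u$, and set
$$c_t^k(x,u)=\ell_t^k(u)+\|u^k-x^k\|/\sqrt2 .$$
Assumptions 1–4 hold with absolute constants and $\kappa=1$. Moreover, $R_T^k$ equals supervisor $k$'s regret in the tables plus its number of switches.

In *matching pennies*, $\ell^1(a,b)=\mathbb I[a\ne b]$ and $\ell^2=1-\ell^1$ on $\{1,2\}^2$. If supervisor 2 always best-responds to the previous selection of supervisor 1, then every step after the first costs supervisor 1 a loss or a switch. Hence $R_T^1\ge T/2-1$. Any guarantee must therefore use some property of the other supervisors' algorithms.

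## 3. Algorithm Design

### 3.1 Reduction to a Time-Varying Game

Fix an integer $\tau\ge1$ with $\kappa\rho^\tau<1$. Divide time into $S=\lceil T/\tau\rceil$ *rounds* $\mathcal T_s=\{t<T:s\tau\le t<(s+1)\tau\}$, and hold one profile $J_s$ throughout round $s$. The length $\tau$ does not depend on $T$.

Let $c_t^k[J]$ be supervisor $k$'s cost at time $t$ on the trajectory that uses $\pi_J$ from time $0$. Define
$$X=\kappa\|x_0\|+\Big(\frac{\kappa}{1-\kappa\rho^\tau}+1\Big)\beta W,\qquad U=L_\pi X+\bar\pi_0,\qquad L=L_{c1}(X+U)+L_{c2},$$
$$C=L(X+U),\qquad \alpha=\frac{2L(1+L_\pi)X\kappa_\delta}{1-\rho_\delta}.$$
The next lemma is the dwell-time argument of Nakamura et al. (2026). Appendix A gives the proof.

**Lemma 1.** *Suppose that Assumptions 1–3 hold. For any profile sequence $\{I_t\}$ that is constant on rounds and changes $\nu$ times, we have $\|x_t\|\le X$, $|c_t^k(x_t,u_t)-c_t^k(0,0)|\le C$, and*
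$$\sum_{t<T}\big|c_t^k(x_t,u_t)-c_t^k[I_t]\big|\le\alpha\nu .$$

We associate with round $s$ the game
$$\ell_s^k(J)=\frac12+\frac1{2C\tau}\sum_{t\in\mathcal T_s}\big(c_t^k[J]-c_t^k(0,0)\big)\in[0,1]. \tag{3}$$
These tables are fixed in advance. By Assumption 4, supervisor $k$ can simulate any fixed profile from the stored values $\psi(x_t,u_t,x_{t+1})$. After round $s$, it can thus compute the $N_k$ numbers $\ell_s^k(a,J_s^{-k})$. It never needs to enumerate all profiles.

For any sequence of games, define
$$r_{s,k,a}(J)=\ell_s^k(J)-\ell_s^k(a,J^{-k}),\qquad G_s^k=\max_{a\in\mathcal P_k}\sum_{s'<s}r_{s',k,a}(J_{s'}).$$
Let $N_{\rm sw}=\sum_k\sum_{s=1}^{S-1}\mathbb I[J_s^k\ne J_{s-1}^k]$ be the total number of switches. Applying Lemma 1 to both trajectories in (2) gives
$$R_T^k\le 2C\tau\,G_S^k+2\alpha N_{\rm sw}. \tag{4}$$

### 3.2 Lazy Sampling under Interaction

A natural approach is for each supervisor to run the algorithm of Nakamura et al. (2026) on its counterfactual costs. In Example 1 we may take $\tau=1$, so their dwell-time filter is inactive.

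Each supervisor then forms the Hedge distribution $p_t(a)\propto\exp(-\eta\sum_{t'<t}\ell_{t'}^k(a,I_{t'}^{-k}))$. It keeps its selection $a$ with probability $\min\{1,p_{t+1}(a)/p_t(a)\}$. With two candidates, it otherwise moves to the other one.

**Proposition 2 (Failure of lazy sampling).** *Suppose that both supervisors in Example 1 have two candidates and use this algorithm with a common constant $\eta>0$. For an absolute constant $c>0$, there are tables fixed in advance for which*
$$\mathbb E[R_T^1+R_T^2]\ge c\max\Big\{\min\{T,\,T^{1/3}\eta^{-2/3}\},\ \min\{\eta,1\}T\Big\}-1 .$$
*This is $\Omega(T^{2/3})$ for $\eta=\Theta(T^{-1/2})$, and $\Omega(T^{3/5})$ uniformly in $\eta$.*

The proof is in Appendix B. Each switch occurs early or late by about $1/\eta$ steps, and the interaction makes these timing errors accumulate.

### 3.3 Unnormalized Weights as Switching Rates

Our rule makes a supervisor switch faster when its realized regret is high, and slower when it is low.

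> **Algorithm 1** (supervisor $k$). **Input:** learning rate $\eta>0$.
>
> Draw $z_{k,a}$, $a\in\mathcal P_k$, independently and uniformly from $[-1,0]$. Set $J_0^k=1$.
>
> For $s=0,\dots,S-1$:
> 1. Use $J_s^k$, and obtain $\ell_s^k(a,J_s^{-k})$ for all $a\in\mathcal P_k$.
> 2. Update $z_{k,a}\leftarrow z_{k,a}+\eta\,r_{s,k,a}(J_s)$. Put $v_{k,a}=e^{z_{k,a}}$ and $V_k=\sum_av_{k,a}$.
> 3. With probability $\min\{1,\eta\,\ell_s^k(J_s)V_k\}$, redraw $J_{s+1}^k$ from the distribution $(v_{k,a}/V_k)_a$. Otherwise, set $J_{s+1}^k=J_s^k$.

If the redraw probability is replaced by $\eta\,\ell_s^k(J_s)$, we call the result the *normalized rule*. It is a version of the shrinking dartboard algorithm (Geulen et al., 2010). The extra factor $V_k$ is exactly the information that Hedge discards when it normalizes its weights.

## 4. Regret Guarantee

For a confidence level $\delta\in(0,1)$, set
$$\Lambda=4d\log(30S)+4\log(2S/\delta),\qquad \eta=\frac1{5\sqrt{\Lambda S}}. \tag{5}$$
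The main result allows some supervisors to use the normalized rule.

**Theorem 3 (Games with switching costs).** *Let $\ell_s^k:\prod_j\mathcal P_j\to[0,1]$ be arbitrary tables fixed in advance, and let $S\ge\Lambda$. Suppose that each supervisor runs Algorithm 1 or the normalized rule, with the parameters (5) and independent randomness. With probability at least $1-\delta$,*
$$N_{\rm sw}\le\sqrt{\Lambda S}\qquad\text{and}\qquad \max_{s\le S}G_s^k\le5(1+\log\Lambda)\sqrt{\Lambda S}$$
*for every supervisor $k$ that runs Algorithm 1.*

**Theorem 4 (Decentralized switching control).** *Suppose that Assumptions 1–4 hold and that all supervisors run Algorithm 1 on the games (3) with the parameters (5). Then $\|x_t\|\le X$ for all $t\le T$, surely. With probability at least $1-\delta$,*
$$\max_kR_T^k\le\big[10C\tau(1+\log\Lambda)+2\alpha\big]\sqrt{\Lambda S}.$$
*In particular, taking $\delta=1/T$ and holding the constants in the assumptions and $\|x_0\|$ fixed,*
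$$\mathbb E\Big[\max_kR_T^k\Big]=O\big(\sqrt{dT\log T}\,\log(d\log T)\big).$$

We first identify the measure that the supervisors nearly preserve. Collect all log-weights in $z\in\mathbb R^d$, and define
$$(\Phi_k,\;q_{k,a})=\begin{cases}(V_k,\;v_{k,a})&\text{if $k$ runs Algorithm 1},\\ (\log V_k,\;v_{k,a}/V_k)&\text{if $k$ runs the normalized rule}.\end{cases}$$
The function $\Phi(z)=\sum_k\Phi_k$ is convex and has gradient $q$. Put $Q_k=\sum_aq_{k,a}$, $Q(z)=\sum_kQ_k$, and
$$h(z,J)=e^{-\Phi(z)}\prod_kv_{k,J^k}. \tag{6}$$

Let $P_s(J'\mid J,z)$ be the probability that the profile moves from $J$ to $J'$ after round $s$, when the *updated* log-weights are $z$. If $\eta Q(z)\le1$, supervisor $k$ redraws and obtains $a$ with probability $\eta\ell_s^k(J)q_{k,a}$, independently of the others. Write $r_s(J)\in[-1,1]^d$ for the vector with entries $r_{s,k,a}(J)$.

**Lemma 5 (Near invariance).** *If $\eta Q(z)\le y\le1/5$, then for every game and every profile $J'$,*
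$$\sum_Jh\big(z-\eta r_s(J),J\big)\,P_s(J'\mid J,z)\le(1+3y^2)\,h(z,J'). \tag{7}$$

*Proof.* We omit $s$ and evaluate $v$ and $q$ at $z$. Define
$$A(J)=\sum_kQ_k\,\ell^k(J),\qquad B(J)=\sum_{k,a}q_{k,a}\,\ell^k(a,J^{-k}).$$
Both lie in $[0,Q(z)]$, and $\langle q,r(J)\rangle=A(J)-B(J)$.

Since $r_{k,J^k}(J)=0$, the shift by $\eta r(J)$ leaves the product in (6) unchanged. Convexity of $\Phi$ therefore gives
$$h(z-\eta r(J),J)\le h(z,J)\,e^{\eta A(J)-\eta B(J)}\le e^y\,h(z,J). \tag{8}$$
We divide the left side of (7) by $h(z,J')$ and split it according to the set $\mathcal K$ of supervisors that redraw.

If $\mathcal K=\emptyset$, then $J=J'$. The probability that nobody redraws is $\prod_k(1-\eta\ell^k(J')Q_k)\le e^{-\eta A(J')}$. By (8), this case contributes at most $e^{-\eta B(J')}$.

If $\mathcal K\ne\emptyset$, then $J$ agrees with $J'$ outside $\mathcal K$. The corresponding transition has probability at most $\prod_{k\in\mathcal K}\eta\ell^k(J)q_{k,J'^k}$. The identity $v_{k,b}q_{k,a}=v_{k,a}q_{k,b}$ yields
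$$h(z,J)\prod_{k\in\mathcal K}q_{k,J'^k}=h(z,J')\prod_{k\in\mathcal K}q_{k,J^k}. \tag{9}$$
Hence $\mathcal K$ contributes at most
$$e^y\sum_{(J^k)_{k\in\mathcal K}}\ \prod_{k\in\mathcal K}\eta\,\ell^k(J)\,q_{k,J^k}. \tag{10}$$

For $\mathcal K=\{k\}$, the sum in (10) equals $\eta\sum_aq_{k,a}\ell^k(a,J'^{-k})$. The singletons together thus contribute at most $e^y\eta B(J')$. Since $\ell^k\le1$, the larger sets contribute at most
$$e^y\sum_{|\mathcal K|\ge2}\prod_{k\in\mathcal K}\eta Q_k\le e^y(e^y-1-y).$$

The first-order terms $\pm\eta B(J')$ cancel. Indeed, using $e^{-b}\le1-b+b^2/2$ for $b\ge0$, the total is at most
$$1+\tfrac12y^2+y(e^y-1)+e^y(e^y-1-y)\le1+3y^2. \qquad\blacksquare$$

*Proof of Theorem 3.* Let $z_s$ be the log-weights at the start of round $s$, and let $E_s$ be the event that $Q(z_{s'})\le\Lambda$ for all $s'\le s$. Let $\mu_s(z,J)$ be the density of $(z_s,J_s)$ restricted to $E_s$, with respect to Lebesgue measure times counting measure.

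First, we bound $\mu_s$. For each fixed profile, the update of $z$ is a translation by a deterministic vector. Therefore
$$\mu_{s+1}(z,J')=\mathbb I[Q(z)\le\Lambda]\sum_J\mu_s\big(z-\eta r_s(J),J\big)P_s(J'\mid J,z).$$
On $[-1,0]^d$ we have $Q\le d\le\Lambda$ and $\Phi\le d$, so
$$h(z,J)\ge e^{-2d}\qquad\text{for }z\in[-1,0]^d. \tag{11}$$
Thus $E_0$ is certain and $\mu_0\le e^{2d}h$. Since $S\ge\Lambda$, Lemma 5 applies with $y=\eta\Lambda\le1/5$. Induction gives
$$\mu_s\le e^{2d}e^{3\eta^2\Lambda^2S}\,h\le e^{2d}e^{\Lambda/8}\,h\qquad(s\le S). \tag{12}$$

Next, we bound the probability that $E_S$ fails. Both rules satisfy $V_ke^{-\Phi_k}\le2e^{-Q_k/2}$, and hence
$$\sum_Jh(z,J)=\prod_kV_ke^{-\Phi_k}\le2^de^{-Q(z)/2}. \tag{13}$$
One update multiplies $Q$ by at most $e^\eta\le4/3$. So $Q(z_s)\ge3\Lambda/4$ on $E_s\setminus E_{s+1}$. Moreover, $z_s$ lies in the cube $[-1-\eta S,\eta S]^d$, whose volume is at most $(2S)^d$. By (12), (13) and (5),
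$$\mathbb P[E_s\setminus E_{s+1}]\le(4e^2S)^d\,e^{\Lambda/8-3\Lambda/8}\le(30S)^de^{-\Lambda/4}=\frac{\delta}{2S}.$$
It follows that $\mathbb P[E_S]\ge1-\delta/2$.

On $E_S$, a supervisor running Algorithm 1 has $z_{s,k,a}\le\log\Lambda$ for all $s$ and $a$. Since $z_{s,k,a}=z_{0,k,a}+\eta\sum_{s'<s}r_{s',k,a}(J_{s'})$ and $z_{0,k,a}\ge-1$, we get $G_s^k\le(1+\log\Lambda)/\eta$. This is the regret bound.

Lastly, let $Y_s$ be the number of redraws after round $s$, multiplied by $\mathbb I[Q(z_{s+1})\le\Lambda]$. Conditionally on the history before these redraws, the mean of $e^{Y_s}$ is at most $e^{(e-1)\eta\Lambda}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_sY_s\le2\eta\Lambda S+\log(2/\delta)\le\tfrac25\sqrt{\Lambda S}+\tfrac14\Lambda\le\sqrt{\Lambda S}.$$
On $E_S$ we have $N_{\rm sw}\le\sum_sY_s$. A union bound finishes the proof. $\blacksquare$

*Proof of Theorem 4.* Lemma 1 gives the state bound and the sure bound $R_T^k\le2CT\le2C\tau S$. The latter settles the case $S<\Lambda$. If $S\ge\Lambda$, substitute Theorem 3 into (4). For $\delta=1/T$, the failure event adds at most $2C$ to the expectation. $\blacksquare$

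The proof never asserts that a supervisor's selection is independent of the losses it receives. The density bound (12) takes the place of that independence.

The same method controls internal regret. Supervisor $k$ now keeps a log-weight $z_{k,b,a}$ for each ordered pair $b\ne a$, initialized independently and uniformly in $[-1,0]$. Put $v_{k,b,a}=e^{z_{k,b,a}}$, viewed as the weight of the edge $b\to a$.

Let $\varphi_{k,b}$ be the sum, over spanning trees of $\mathcal P_k$ directed toward $b$, of the product of their edge weights. The Markov chain tree theorem (see Anantharam and Tsoucas, 1989) states that
$$\sum_{a\ne b}\varphi_{k,a}v_{k,a,b}=\varphi_{k,b}\sum_{a\ne b}v_{k,b,a}. \tag{14}$$
In particular, $\varphi_k$ can be computed up to scale by solving a linear system. Anagnostides et al. (2022) used the tree theorem to analyze internal regret without switching costs.

> **Algorithm 2** (supervisor $k$, after using $b=J_s^k$ in round $s$).
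> 1. Update $z_{k,b,a}\leftarrow z_{k,b,a}+\eta\,r_{s,k,a}(J_s)$ for all $a\ne b$.
> 2. With probability $\min\{1,\eta\,\ell_s^k(J_s)\sum_{a\ne b}v_{k,b,a}\}$, move to a candidate $a\ne b$ drawn proportionally to $\varphi_{k,a}v_{k,a,b}$. Otherwise, keep $b$.

**Theorem 6 (Internal regret).** *Replace $d$ in (5) by $d'=\sum_kN_k(N_k-1)$, and let $S\ge\Lambda$. Suppose that all supervisors run Algorithm 2 from fixed initial selections, on tables in $[0,1]$ fixed in advance. With probability at least $1-\delta$, we have $N_{\rm sw}\le\sqrt{\Lambda S}$ and*
$$\max_{k,\,b\ne a}\ \sum_{s<S}\mathbb I[J_s^k=b]\,r_{s,k,a}(J_s)\le5(1+\log\Lambda)\sqrt{\Lambda S}.$$

The proof is in Appendix C. For a fixed game, the empirical distribution of play thus satisfies every correlated equilibrium inequality up to $\widetilde O(\sqrt{d'/S})$, using only $\widetilde O(\sqrt{d'S})$ switches.

## 5. Lower Bound

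A single supervisor pays only $\sqrt{\log N}$ for the size of its pool. This is impossible for two. The reason is that an approximate minimax strategy may need a large support, a phenomenon studied by Althöfer (1994).

**Theorem 7.** *Let $N\ge2$ and $T\ge3$. For any causal randomized strategy, including a central one that observes both cost functions after each step, there is an instance of Example 1 with at most $N$ candidates per supervisor such that*
$$\mathbb E[R_T^1+R_T^2]\ge\tfrac1{50}\min\{N^{1/4}\sqrt T,\;T^{2/3}\}.$$

*Proof.* Let $n\ge2$ be the largest power of two not exceeding $\min\{N/2+1,T^{2/3}\}$. Then $n\ge\frac14\min\{N,T^{2/3}\}$. Let $H$ be an $n\times n$ Hadamard matrix whose first column is all ones.

Supervisor 1 chooses a row $i$. Supervisor 2 chooses a column $j\ge2$ and a sign $\sigma$, which gives $2(n-1)\le N$ choices. In instance $s\in\{0,\dots,T\}$, the tables are
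$$\ell^1=\tfrac12(1+\sigma H_{ij}),\qquad \ell^2=1-\ell^1$$
for the first $s$ steps, and zero afterward. Let $\varrho$ be the largest value of $\mathbb E[R_T^1+R_T^2]$ over these instances.

Let $\nu_s\in\mathbb R^n$ count the rows used in the first $s$ steps, and let $\Pi$ be the orthogonal projection onto vectors with zero sum. In instance $s$, the two realized table losses add up to $s$. The best fixed row loses at most $s/2$, because each column $H_j$ with $j\ge2$ sums to zero. The best fixed choice of supervisor 2 loses
$$\frac s2-\frac12\max_{j\ge2}|\langle H_j,\nu_s\rangle|\le\frac s2-\frac12\|\Pi\nu_s\|,$$
where we used $\sum_{j\ge2}\langle H_j,\nu_s\rangle^2=n\|\Pi\nu_s\|^2$. Hence $R_T^1+R_T^2\ge\frac12\|\Pi\nu_s\|+N_{\rm sw}$.

The first $s$ selections have the same law in instances $s$ and $T$. In instance $T$, therefore,
$$\mathbb E\|\Pi\nu_s\|\le2\varrho\quad\text{for all }s,\qquad \mathbb E N_{\rm sw}\le\varrho .$$

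Consider a window of $b$ steps in which supervisor 1 switches at most $n/8$ times in expectation. With probability at least $3/4$, it uses at most $n/2$ rows there. The count vector $\Delta$ of the window then satisfies $\|\Pi\Delta\|^2=\|\Delta\|^2-b^2/n\ge b^2/n$. Since $\Delta$ is a difference of two vectors $\nu_s$,
$$4\varrho\ge\mathbb E\|\Pi\Delta\|\ge\frac{3b}{4\sqrt n}. \tag{15}$$

Take $b=\lceil n^{3/4}\sqrt T\rceil\le T$. There are $\lfloor T/b\rfloor\ge\sqrt T/(4n^{3/4})$ disjoint windows of this length. If each has more than $n/8$ expected switches, then $\varrho\ge n^{1/4}\sqrt T/32$. Otherwise, (15) gives $\varrho\ge3n^{1/4}\sqrt T/16$. The lower bound on $n$ yields the claim. $\blacksquare$

The factor $d$ in Theorem 3 is also needed when there are many small pools. Apply the window argument with $n=2$ to $m/2$ disjoint pairs of supervisors. Suppose that $\mathbb EG_S^k\le g$ for every $k$ and every instance, where $1\le g\le S/17$. Then each pair switches more than $1/4$ times in expectation in each window of length $\lceil16g\rceil$, so $\mathbb EN_{\rm sw}=\Omega(dS/g)$. For pools of size two, the product of the two bounds in Theorem 3 is therefore optimal up to logarithms.

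## 6. Conclusion

Under the stability, replay and observation assumptions of Section 2, supervisors that share a nonlinear plant can all achieve $\widetilde O(\sqrt{dT})$ regret without exchanging messages. Ordinary lazy sampling does not achieve this, while using the unnormalized weights as switching rates does. The guarantee relies on the other supervisors following the stated rules, and Example 1 shows that some such restriction is necessary.

We have not determined the exact dependence on the pool size. For two pools of size $N\le T^{2/3}$, the minimax regret lies between $N^{1/4}\sqrt T$ and $N^{1/2}\sqrt T$, up to logarithms. Closing this gap and allowing destabilizing profiles remain open.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.
- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
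- I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich and T. Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. *STOC*, 2022.
- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- A. Barakat, J. Lazarsfeld, G. Piliouras and A. Varvitsiotis. Multi-agent online control with adversarial disturbances. arXiv preprint, 2025.
- J. Bierkens, P. Fearnhead and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 2019.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.
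- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- U. Ghai, U. Madhushani, N. Leonard and E. Hazan. A regret minimization approach to multi-agent control. *ICML*, 2022.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- J. Hespanha, D. Liberzon and A. S. Morse. Hysteresis-based switching algorithms for supervisory control of uncertain systems. *Automatica*, 2003.
- F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
- Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman and J. Shamma. Online switching control with stability and regret guarantees. *L4DC*, 2023.
- Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
- P. Mertikopoulos, C. Papadimitriou and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
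- M. Nakamura, K. Ito and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.
- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

## Appendix A. Proof of Lemma 1

Let $\gamma=\kappa\rho^\tau<1$. Over a complete round, Assumption 3 gives $\|x_{(s+1)\tau}\|\le\gamma\|x_{s\tau}\|+\beta W$. Hence $\|x_{s\tau}\|\le\|x_0\|+\beta W/(1-\gamma)$. Applying the assumption once more within a round gives $\|x_t\|\le X$, and so $\|u_t\|\le U$. These bounds include the case of a fixed profile.

On this region, each cost is $L$-Lipschitz with respect to $\|x-x'\|+\|u-u'\|$. Comparing with $(0,0)$ gives the bound $C$.

Before the first change, the trajectory coincides with that of the fixed profile $I_0$. After a change to $J$ at time $t_0$, and until the next change, its distance from the fixed-profile trajectory of $J$ is at most $2X\kappa_\delta\rho_\delta^{t-t_0}$. The two costs differ by at most $L(1+L_\pi)$ times this distance. Summing the geometric series gives at most $\alpha$ per change. $\blacksquare$

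## Appendix B. Proof of Proposition 2

Write $\varsigma(y)=1/(1+e^{-y})$.

First, let the losses of supervisor 1 alternate between $(1,0)$ and $(0,1)$, and let those of supervisor 2 be zero. Lazy sampling has the Hedge marginals on this oblivious sequence. Supervisor 1 loses at least $1/2$ per step in expectation, and switches with probability $\varsigma(\eta)-1/2$ between consecutive steps. Its best candidate loses at most $T/2$. Thus
$$\mathbb E[R_T^1+R_T^2]\ge\tfrac12(T-1)\tanh(\eta/2),$$
which gives the second term.

For the first term, consider matching pennies repeated indefinitely. At each step, exactly one supervisor loses. Define the following in terms of cumulative counterfactual losses before that step:

- $u$ is the loss of the loser's current candidate minus that of its other candidate;
- $v$ is the loss of the winner's other candidate minus that of its current candidate.

Initially $(u,v)=(0,0)$, and the two game regrets always sum to $(|u|+|v|)/2$.

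The winner keeps its candidate. The loser keeps its candidate with probability $\varsigma(-\eta(u+1))/\varsigma(-\eta u)$, in which case $(u,v)$ becomes $(u+1,v+1)$. Otherwise, the roles are exchanged and $(u,v)$ becomes $(-v-1,u+1)$.

Call a maximal stretch without a switch a *run*. Suppose that run $j$ starts with $u=u^{(j)}$ and has length $D_j$. Put $\Gamma_j=u^{(j)}+D_j$ and $\Gamma_0=0$. Run $j$ starts with $v=\Gamma_{j-1}$, so $u^{(j+1)}=-\Gamma_{j-1}-D_j$. Consequently,
$$D_1=\Gamma_1,\qquad D_{j+1}=D_j+\Gamma_{j-1}+\Gamma_{j+1}.$$
It follows that $\sum_{j\le M}D_j=\sum_{j\le M}a_j\Gamma_j$, with deterministic coefficients $a_j\ge M-j+1$.

The keeping probabilities telescope. Given the earlier runs, for every integer $i$,
$$\mathbb P[\Gamma_j>i]=\min\Big\{1,\frac{\varsigma(-\eta i)}{\varsigma(-\eta u^{(j)})}\Big\}\ge\varsigma(-\eta i).$$
Quantile coupling therefore provides independent standard logistic variables $\xi_j$ with $\Gamma_j\ge\lceil\xi_j/\eta\rceil\ge\xi_j/\eta$.

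The variable $Z=\sum_{j\le M}a_j\xi_j$ is symmetric. The logistic law has variance $\pi^2/3$ and kurtosis $21/5$, so $\mathbb EZ^2\ge M^3$ and $\mathbb EZ^4\le5(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\mathbb P[Z\ge M^{3/2}/2]\ge1/20$.

Take $M=\lceil(2\eta T)^{2/3}\rceil$. With probability at least $1/20$, the first $M$ runs cover all $T$ steps. On a stretch of length $D$ within a run, $u$ takes $D$ consecutive integer values, so the sum of $|u|+1$ over that stretch is at least $D^2/4$. By Cauchy–Schwarz, on this event,
$$\sum_{t<T}(|u_t|+1)\ge\frac{T^2}{4M}.$$
Hence there is a deterministic $s<T$ with $\mathbb E|u_s|\ge T/(80M)-1$.

Now use matching pennies for the first $s$ steps and zero tables afterward. Then $\mathbb E[R_T^1+R_T^2]\ge T/(160M)-1/2$. Since $M\le2\max\{1,(2\eta T)^{2/3}\}$, this gives the first term. $\blacksquare$

## Appendix C. Proof of Theorem 6

Now $z\in\mathbb R^{d'}$, and the update vector $r_s(J)$ has entries $\mathbb I[J^k=b]\,r_{s,k,a}(J)$. Set
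$$\Phi(z)=Q(z)=\sum_{k}\sum_{b\ne a}v_{k,b,a},\qquad h(z,J)=e^{-\Phi(z)}\prod_k\varphi_{k,J^k},$$
$$A(J)=\sum_k\ell^k(J)\sum_{a\ne J^k}v_{k,J^k,a},\qquad B(J)=\sum_k\sum_{a\ne J^k}v_{k,J^k,a}\,\ell^k(a,J^{-k}).$$

We first verify Lemma 5. As before, $A,B\in[0,Q]$ and $\langle\nabla\Phi,r(J)\rangle=A(J)-B(J)$. A tree directed toward $b$ contains no edge leaving $b$. Thus the update does not change $\varphi_{k,J^k}$, and (8) holds. The probability that nobody moves is at most $e^{-\eta A(J)}$, so this case again contributes at most $e^{-\eta B(J')}$.

By (14), supervisor $k$ moves from $b$ to $a$ with probability $\eta\ell^k(J)\varphi_{k,a}v_{k,a,b}/\varphi_{k,b}$. If $\mathcal K$ is the set of supervisors that move, identity (9) becomes
$$h(z,J)\prod_{k\in\mathcal K}\frac{\varphi_{k,J'^k}\,v_{k,J'^k,J^k}}{\varphi_{k,J^k}}=h(z,J')\prod_{k\in\mathcal K}v_{k,J'^k,J^k}.$$
So (10) holds with $v_{k,J'^k,J^k}$ in place of $q_{k,J^k}$, summed over $J^k\ne J'^k$. The singletons contribute at most $e^y\eta B(J')$, and the larger sets at most $e^y(e^y-1-y)$. This proves (7).

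Next, we verify (11) and (13) with $d'$ in place of $d$. On $[-1,0]^{d'}$, we have $\Phi=Q\le d'$ and $\varphi_{k,b}\ge e^{-(N_k-1)}$. Hence $h\ge e^{-2d'}$ there. Distinct rooted trees have distinct sets of directed edges, so
$$\sum_Jh(z,J)\le e^{-Q(z)}\prod_k\prod_{b\ne a}(1+v_{k,b,a})\le2^{d'}e^{-Q(z)/2},$$
where we used $1+v\le2e^{v/2}$.

Besides (7), (11) and (13), the proof of Theorem 3 used three facts: each coordinate of $z$ moves by at most $\eta$ per round, $Q$ grows by a factor of at most $e^\eta$, and the switching probabilities sum to at most $\eta Q$. All three hold here.

Therefore, with probability at least $1-\delta$, we have $N_{\rm sw}\le\sqrt{\Lambda S}$ and every log-weight stays at most $\log\Lambda$. The total increase of $z_{k,b,a}$ equals $\eta$ times the internal regret for $(k,b,a)$. That regret is thus at most $(1+\log\Lambda)/\eta$. $\blacksquare$
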